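# Optimal rates of almost sure convergence of recursive estimators with finite storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimators of a density or a regression function at a point, based on i.i.d. data. They are updated after each observation by an arbitrary rule, which may depend on $n$, and take at most $S_n$ values at time $n$. We assume a known Hölder smoothness $\beta$ in dimension $d$, and a nondecreasing $S_n\ge\ln n$ with $S_{2n}=O(S_n)$. For regression we also assume a $\beta$-smooth design density, positive at the point, and a bounded conditional second moment. We prove that the best almost sure rate is, up to constants,

$$\max\left\{\Big(\frac{\ln\ln n}{n}\Big)^{\frac{\beta}{2\beta+d}},\ \Big(\frac{(\ln\ln n)^2}{nS_n}\Big)^{\frac{\beta}{4\beta+d}},\ \frac1{S_n}\right\}.$$

Thus the iterated logarithm rate of recursive kernel estimators requires storing about twice as many digits as are accurate. For densities we also find the optimal order of the $L^p$ risk averaged over the sample sizes in $(n,2n]$. For an explicit range of polynomial storage, it is smaller than the almost sure rate by a power of $n$.

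**Key words:** Recursive estimators, Almost sure convergence, Finite memory, Minimax rates, Density function, Regression function.

**Contents**

1. Introduction
2. Density estimation
3. Regression estimation
4. Proofs
5. Examples
6. Appendix

## 1. Introduction

An estimator is recursive if its value after $n$ observations is computed from its preceding value and the last observation. Such estimators are used because they need little storage and supply an answer at every sample size. This raises a basic question: how accurate can a recursive estimator be along the whole data stream, for a given amount of storage? One real number can encode an entire sample, so we measure storage by the number $S_n$ of values that the estimator can take at time $n$.

Recursive kernel estimators go back to Wolverton and Wagner (1969). Laws of the iterated logarithm were proved for them by Deheuvels (1974), Wegman and Davies (1979) and Roussas (1992). Amiri (2010) obtained the rate $(\ln\ln n/n)^{2/(d+4)}$ for parametric families of density and regression estimators, and compared their members by an almost sure criterion and by mean square error. The efficiency of linear recursions was studied by Hall and Patil (1994) and Mokkadem et al. (2009). These works assume exact arithmetic.

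For a whole regression curve, Zhang and Simon (2021) and Quan and Lin (2022) showed that the storage needed for the minimax rate is, up to logarithmic factors, that needed to describe the answer. For a Bernoulli mean and an update rule that does not depend on time, the best quadratic risk with $S$ states is of order $1/S$ (Leighton and Rivest, 1986; Berg et al., 2021).

The closest results concern rules that depend on time, as kernel recursions do. Braverman et al. (2021) found that the number of states needed to detect the bias of a coin from $n$ tosses changes from logarithmic to polynomial at bias $n^{-1/3}$. Wu et al. (2026) attained the quadratic risk $n^{-1}+S^{-2}$ for a bounded scalar Gaussian mean when the final sample size is known. In that problem, the states needed to write down the answer also suffice to compute it.

We show that this fails for an estimator that must remain accurate as data arrive, and we determine the resulting trade-off among all recursive estimators. An intermediate regime appears, with exponent $\beta/(4\beta+d)$. In that regime, almost sure accuracy at all times costs a power of $n$. Without a storage limit, the cost of not fixing the sample size is at most logarithmic under mild conditions (Kirichenko and Grünwald, 2020).

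Sections 2 and 3 state the results for density and regression. Section 4 proves them and Section 5 illustrates them. The Appendix proves the testing inequalities used in the lower bounds.

## 2. Density estimation

### 2.1. Notation and assumptions

Let $X_1,X_2,\dots$ be i.i.d. vectors of $\mathbb R^d$ with density $f$. Fix $x\in\mathbb R^d$ and $\beta,L>0$, and let $q$ be the largest integer strictly less than $\beta$. Put

$$\|g\|_\beta=\max_{|\alpha|\le q}\|D^\alpha g\|_\infty+\max_{|\alpha|=q}\sup_{u\ne v}\frac{|D^\alpha g(u)-D^\alpha g(v)|}{\|u-v\|^{\beta-q}}.$$

**Assumption $\mathcal P$.** The density satisfies $\|f\|_\beta\le L$. We write $f\in\mathcal P$.

**Definition 2.1.** An *$(S_n)$-recursive estimator* is a sequence

$$Z_n=\Phi_n(Z_{n-1},X_n,U_n)\in\{1,\dots,S_n\},\qquad \hat f_n=\Gamma_n(Z_n)\in\mathbb R .$$

Here $Z_0$ is constant, the maps $\Phi_n,\Gamma_n$ are measurable, and the $U_n$ are i.i.d. uniform variables independent of the data. The estimator is *nonrandomized* if it does not use the $U_n$.

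Changing $\Gamma_n$ by less than $2^{-n}$ makes it injective. A nonrandomized $\hat f_n$ is then a function of $\hat f_{n-1}$ and $X_n$, as in Amiri (2010). It occupies $\lceil\log_2S_n\rceil$ bits.

**Assumption $\mathcal S$.** The sequence $S_n$ is nondecreasing, $S_{2n}\le C_SS_n$ for some constant $C_S$, and $S_n\ge\ln n$ for large $n$.

For $n\ge16$ and $0<p<\infty$, set

$$\delta_n=\max\left\{\Big(\frac{\ln\ln n}{n}\Big)^{\frac{\beta}{2\beta+d}},\ \Big(\frac{(\ln\ln n)^2}{nS_n}\Big)^{\frac{\beta}{4\beta+d}},\ \frac1{S_n}\right\},$$

$$\delta_{n,p}=\max\left\{n^{-\frac{\beta}{2\beta+d}},\ \big(n^{p+1}S_n^{p}\big)^{-\frac{\beta}{(4p+2)\beta+(p+1)d}},\ \frac1{S_n}\right\}.$$

### 2.2. Main results

**Theorem 2.2.** *Under $\mathcal S$, there are positive constants $\kappa,C$, depending only on $\beta,d,L,C_S$, with the following properties.*

*(a) There is a nonrandomized $(S_n)$-recursive estimator such that, for every $f\in\mathcal P$,*

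$$\limsup_{n\to\infty}\delta_n^{-1}|\hat f_n-f(x)|\le C\quad a.s.$$

*(b) For every $(S_n)$-recursive estimator there is an $f\in\mathcal P$ such that*

$$\limsup_{n\to\infty}\delta_n^{-1}|\hat f_n-f(x)|\ge\kappa\quad a.s.$$

The density in (b) does not vary with $n$. To compare this criterion with mean errors, define

$$R_{n,p}=\sup_{f\in\mathcal P}\Big(\frac1n\sum_{m=n+1}^{2n}E|\hat f_m-f(x)|^p\Big)^{1/p}.$$

**Theorem 2.3.** *Let $0<p<\infty$ and assume $\mathcal S$. There are positive constants $\kappa,C$, depending only on $p,\beta,d,L,C_S$, with the following properties.*

*(a) Some nonrandomized $(S_n)$-recursive estimator satisfies $\limsup R_{n,p}/\delta_{n,p}\le C$.*

*(b) Every $(S_n)$-recursive estimator satisfies $\limsup R_{n,p}/\delta_{n,p}\ge\kappa$.*

*(c) For any given $n$ and $S$, there is a nonrandomized recursion with at most $S$ states at each time, designed for that $n$, such that*

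$$\sup_{f\in\mathcal P}\big(E|\hat f_n-f(x)|^p\big)^{1/p}\le C\max\{n^{-\frac\beta{2\beta+d}},1/S\}.$$

Part (c) is the density counterpart of the result of Wu et al. (2026). It shows that the middle terms of $\delta_n$ and $\delta_{n,p}$ are caused by not fixing the sample size.

**Corollary 2.4.** *Assume $\mathcal S$, consider $(S_n)$-recursive estimators, and let $h_n=(\ln\ln n/n)^{1/(2\beta+d)}$.*

*(a) If $\liminf S_n/(nh_n^d)>0$, some estimator has error $O(h_n^\beta)$ a.s. for all $f\in\mathcal P$. If $S_n=o(nh_n^d)$, every estimator has $\limsup h_n^{-\beta}|\hat f_n-f(x)|=\infty$ a.s. for some $f\in\mathcal P$.*

*(b) The bound $\sup_{f\in\mathcal P}E(\hat f_n-f(x))^2=O(n^{-2\beta/(2\beta+d)})$ is attainable if $\liminf S_nn^{-2\beta/(2\beta+d)}>0$. It is unattainable if $S_n=o(n^{2\beta/(2\beta+d)})$.*

*(c) If $S_n\asymp n^s$ with $\frac\beta{3\beta+d}<s<\frac{2\beta}{2\beta+d}$, then for each $p<\infty$ there is an $\eta>0$ such that $\delta_{n,p}=O(n^{-\eta}\delta_n)$.*

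The threshold in (a) is the order of the number of observations in the kernel window. Since $\log_2(nh_n^d)\sim2\log_2(h_n^{-\beta})$, it amounts to twice the number of accurate digits.

We do not determine sharp constants. Nor do we determine in general the optimal order of the unaveraged risk below the threshold in (b).

## 3. Regression estimation

### 3.1. Notation and assumptions

Let $(X_i,Y_i)$ be i.i.d. in $\mathbb R^d\times\mathbb R$. A transformed response, as in Amiri (2010), is covered by calling it $Y$. Let $f$ be the density of $X$, and put $r(u)=E(Y\mid X=u)$ and $\varphi=rf$. Definition 2.1 applies with $(X_n,Y_n)$ in place of $X_n$. Fix $\gamma_0,\Sigma>0$.

**Assumption $\mathcal R$.**

(i) $\|f\|_\beta\le L$ and $\|\varphi\|_\beta\le L$;

(ii) $f(x)\ge\gamma_0$;

(iii) $E(Y^2\mid X)\le\Sigma^2$ a.s.

We write $\mathcal R$ for this class of laws and suppose it is not empty. The target is $r(x)=\varphi(x)/f(x)$.

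### 3.2. Main result

**Theorem 3.1.** *Under $\mathcal S$, there are positive constants $\kappa,C$, depending only on the class and on $C_S$, with the following properties.*

*(a) Some nonrandomized $(S_n)$-recursive estimator satisfies $\limsup\delta_n^{-1}|\hat r_n-r(x)|\le C$ a.s. for every law in $\mathcal R$.*

*(b) Every $(S_n)$-recursive estimator satisfies $\limsup\delta_n^{-1}|\hat r_n-r(x)|\ge\kappa$ a.s. for some law in $\mathcal R$.*

The exponential moment condition of Amiri (2010) is not needed. The estimator in (a) also avoids storing a numerator and a denominator separately.

## 4. Proofs

### 4.1. Preliminaries

Write $\theta$ for the target, $\hat\theta_n$ for its estimator, and $\nu=d/\beta$. The constant $C$ may change from line to line and depends only on the parameters listed in the theorems.

With $T=n\delta^{2+\nu}$, the rate $\delta_n$ is the least $\delta$ satisfying

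$$T\ge\ln\ln n,\qquad TS_n\delta^2\ge(\ln\ln n)^2,\qquad S_n\delta\ge1.\tag{4.1}$$

Likewise, $\delta_{n,p}$ is the least $\delta$ satisfying

$$T\ge1,\qquad T^{1+1/p}S_n\delta^2\ge1,\qquad S_n\delta\ge1.\tag{4.2}$$

We speak of *case 1, 2 or 3* at time $n$ according to which inequality is an equality. Inspecting the three terms shows that, for large $n$ and with $C_*=2C_S$,

$$\delta_n\downarrow0,\qquad \delta_{2n}\ge\delta_n/C_*,\qquad \sqrt n\,S_n\delta_n\ \text{ is nondecreasing}.\tag{4.3}$$

The same holds for $\delta_{n,p}$.

Fix a power of two $\Lambda\ge1$ that bounds $|\theta|$ over the class. Let $K$ be a bounded kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,q$. For $h\le1$ and $|t|\le2\Lambda$, define

$$W_t=K\Big(\frac{X-x}h\Big)-th^d\quad\text{(density)},\qquad W_t=K\Big(\frac{X-x}h\Big)(Y-t)\quad\text{(regression)}.$$

Put $\gamma=1$ for density and $\gamma=f(x)$ for regression. Then $\gamma\in[\gamma_-,\gamma_+]$ for known constants $0<\gamma_-\le1\le\gamma_+$, and

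$$|h^{-d}EW_t-\gamma(\theta-t)|\le C_0h^\beta,\qquad \sup_{0\le u<1}\operatorname{Var}\lfloor W_t+u\rfloor\le C_0h^d.\tag{4.4}$$

The first bound is Taylor's formula. For the second, $\lfloor W_t+u\rfloor$ is constant outside $\{\|X-x\|\le h\}$, an event of probability $O(h^d)$ on which its conditional second moment is bounded.

From $B$ independent copies of a variable $W$, form the integer *block sum*

$$D=\sum_{i=0}^{B-1}\lfloor W^{(i)}+i/B\rfloor .$$

Hermite's identity $\sum_{i=0}^{B-1}\lfloor w+i/B\rfloor=\lfloor Bw\rfloor$ gives

$$|ED-B\,EW|\le1.\tag{4.5}$$

The residue of $D$ modulo $Q$ can be accumulated by a counter with $Q$ states.

In the constructions, $\Delta\le\Lambda/2$ is a power of two, and

$$\mathbb G=\Delta\mathbb Z\cap[-\Lambda,\Lambda],\qquad \rho_j=2^j\Delta,\qquad h=(c_0\Delta)^{1/\beta}.$$

The constant $c_0\le1/\Lambda$ is chosen so that $C_0h^\beta\le\gamma_-\Delta/48$. A *routine* is a nonrandomized recursion run for a deterministic number of observations.

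### 4.2. Proof of Theorems 2.2(a) and 3.1(a)

The estimate is corrected by majority votes, as in the median-of-means method. To save storage, its possible values take turns at voting. This is related to the stack-free recursive majority of Braverman et al. (2021).

**Lemma 4.1.** *There is a constant $C_1$ for which the following holds. Let $\rho=\rho_j\le\Lambda/2$ with $j\ge0$, let $\lambda\ge1$ be an integer, and let $S\ge C_1\max(\lambda,1/\Delta)$. There is a routine with at most $S$ states and duration at most*

$$\frac{C\lambda}{\Delta^\nu\rho^2}\Big(1+\frac{\lambda}{S\Delta\rho}\Big)$$

*that updates an estimate $c\in\mathbb G$. The estimate is part of the state at all times and stays within $2\rho$ of its initial value. If initially $|c-\theta|\le4\rho$, then with probability at least $1-2e^{-\lambda}$ the error never increases and ends at most $2\rho$.*

*Proof. One vote.* Put $t=c+3\rho/2$, $B=\lceil C_2/(h^d\rho^2)\rceil$ and $M=Bh^d\rho$. Then $C_2/\rho\le M\le(C_2+\Lambda^2)/\rho$. By (4.4) and (4.5), the block sum of $W_t$ satisfies

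$$|ED-M\gamma(\theta-t)/\rho|\le1+\gamma_-M/48,\qquad \operatorname{Var}D\le C_0M^2/C_2 .$$

For $C_2$ large, Chebyshev's inequality shows that, with probability at least $15/16$,

$$|D-M\gamma(\theta-t)/\rho|<\gamma_-M/2 .$$

Suppose this holds and $|c-\theta|\le4\rho$. Then $|D|<6\gamma_+M$. Thus $D$ is the representative of least absolute value of its residue modulo $Q=2\lceil6\gamma_+M\rceil+1\le C/\rho$.

Vote yes if that representative is positive. On the above event, the vote is yes when $\theta-c\ge2\rho$ and no when $\theta-c\le\rho$. Between these values, either answer is regarded as correct.

*The update.* Take the majority of $\lambda'=2\lambda+1$ votes on fresh blocks. It is wrong with probability at most $2^{\lambda'}16^{-\lambda-1}\le e^{-\lambda}$. If it is yes, replace $c$ by $\min(c+2\rho,\Lambda)$. A correct decision does not increase the error, and leaves $\theta-c\in[-4\rho,2\rho]$.

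Next perform the mirror-image test, with threshold $c-3\rho/2$ and a downward move. If it is also correct, the error does not increase and ends at most $2\rho$.

*The schedule.* We describe the upward test, the other being symmetric. Let $w=\lfloor S/(4Q)\rfloor$, which is positive for $C_1$ large, and let $g=\lceil w/\lambda'\rceil$. Cut $\mathbb G$ into $\lceil|\mathbb G|/g\rceil$ groups of at most $g$ consecutive points, and treat them from right to left. An estimate outside the current group waits. An estimate in it carries its tally of yes votes.

For each of the $\lambda'$ votes, list the at most $g\lambda'$ possible pairs (estimate, tally) by decreasing tally. Cut the list into $\lceil g\lambda'/w\rceil$ batches of at most $w$ pairs. Each batch receives its own block of $B$ observations, during which only its pairs carry a counter. The two orderings ensure that no vote or move is made twice. The block used for a vote is selected by the past, so the probability bounds above remain valid.

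For $C_1$ large, the number of states is at most

$$|\mathbb G|+g(\lambda'+1)+wQ\le3\Lambda/\Delta+(S/6+6\lambda)+S/4\le S .$$

If $g\le|\mathbb G|$, the duration is at most $4|\mathbb G|\lambda'^2B/w$. Otherwise there is one group and at most two batches per vote, so the duration is at most $2\lambda'B$. Since $w\ge S\rho/C$ and $B\le C\Delta^{-\nu}\rho^{-2}$, the lemma follows. ∎

Let $\lambda,\alpha\ge1$ and $J\ge0$ be integers. A *sweep* applies Lemma 4.1 at the levels $\rho_j$, from $\Lambda/2$ down to $\rho_J$, with parameter $\lambda+\alpha j$ at level $j$. Summing the durations bounds its length by

$$C_\alpha\,\Delta^{-2-\nu}\Big(\lambda+\frac{\lambda^2}{2^JS\Delta^2}\Big).\tag{4.6}$$

The initial condition of the lemma always holds at the top level, and success at one level ensures it at the next. Hence, whatever the starting estimate, a sweep has two properties.

- **(S1)** If no level fails, the error never increases and ends at most $2\rho_J$.
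- **(S2)** The first failure occurs at level $i$ with probability at most $2e^{-\lambda-\alpha i}$. From that level on, the error is at most $4\rho_i+\sum_{j\le i}2\rho_j\le8\rho_i$.

We now define the estimator. It equals $0$ until a sufficiently large power of two. In each later epoch $(N,2N]$, with $N=2^k$, let $S=S_N$ and let $\Delta=\Delta_k$ be the power of two in $[A\delta_N,2A\delta_N)$. Here $A\ge C_1$ is a large constant. The grids are nested by (4.3). Perform one sweep with $\lambda=\lceil2\ln k\rceil$, $\alpha=1$ and $J=0$, and then wait.

For large $k$, all parameters $\lambda+j$ are $O(\ln S)$, so Lemma 4.1 applies. By (4.1) and (4.6), the sweep lasts at most $CA^{-2}N\le N$. It fails with probability at most $4k^{-2}$.

By the Borel–Cantelli lemma, almost surely all late sweeps succeed. Property (S1) then bounds the error throughout epoch $k$ by $2\Delta_{k-1}$. By (4.3), this is at most $C\delta_n$ for every $n$ in that epoch. ∎

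### 4.3. Proof of Theorems 2.2(b) and 3.1(b)

An accurate estimator visits only states whose output is close to $\theta$. For a typical $\theta$ there are $O(S_m\delta_m)$ such states at time $m$, and the next digit of $\theta$ must be learned within them. The reduction to successive digits with summable error probabilities follows an idea of Duchi and Haque (2024).

**Step 1: a family of laws.** Let $\psi$ be smooth, supported in the unit ball, equal to one on $\{\|u\|\le1/2\}$, and of integral zero. Fix $b\ge4$ with $b^\beta\ge\max(8,C_*^2)$. For a small $a>0$, put $\psi_k(u)=\psi(b^k(u-x))$ and $\epsilon_k=ab^{-k\beta}$, and define

$$g=\tau\psi_0+\sum_{k\ge1}\sigma_k\epsilon_k\psi_k,\qquad |\tau|\le a,\quad|\sigma_k|\le1 .$$

We claim that $\|g\|_\beta\le Ca$. The series and its derivatives up to order $q$ converge geometrically. A derivative of order $q$ of the $k$-th term has Hölder seminorm at most $Ca$ and supremum at most $Cab^{-k(\beta-q)}$. Compare its values at $u$ and $v$, where $\|u-x\|\le\|v-x\|=t$.

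- Terms with $b^{-k}\ge2t$ contribute nothing.
- At most one term has $t/2<b^{-k}<2t$.
- The remaining terms contribute only if $\|u-x\|<t/2$. Then $\|u-v\|\ge t/2$, and their total contribution is at most $Cat^{\beta-q}$.

This proves the claim.

For density, take $f=f_0+g$, where $f_0$ is a Gaussian density centred at $x$ and wide enough that $\|f_0\|_\beta\le L/2$. For regression, take the design density of a fixed member of $\mathcal R$, and let $Y=\pm\Sigma$ with $E(Y\mid X)=g(X)$. Choose $a$ so small that all these laws belong to the class and that $|g|\le f_0/2$, respectively $|g|\le\Sigma/2$. In both models,

$$\theta=\lim_k\theta_k,\qquad\theta_k=\text{const}+\tau+\sum_{j=1}^k\sigma_j\epsilon_j,\qquad|\theta-\theta_k|\le\epsilon_k/7 .$$

Let $P_\pm$ be two of these laws that differ only in $\sigma_k=\pm1$, and let $\bar P$ be their average. Then $dP_\pm/d\bar P=1\pm\zeta$, where $\zeta$ has mean zero, $|\zeta|\le C\epsilon_k=:\varepsilon$, and $\zeta$ vanishes outside $H=\{\|X-x\|\le b^{-k}\}$. Take

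$$\pi=\bar P(H),\quad Q=\bar P(\cdot\mid H^c),\quad Q_1=(1+\zeta/\varepsilon)\bar P(\cdot\mid H),\quad Q_0=(1-\zeta/\varepsilon)\bar P(\cdot\mid H).$$

For large $k$, these choices give the representation (6.1) of the Appendix, with

$$\varepsilon=C\epsilon_k\le1/2,\qquad\pi\le C\epsilon_k^\nu.\tag{4.7}$$

Let $\tau$ be uniform on $[-a,a]$, and let the $\sigma_k$ be fair signs, all independent. Write $\mathbb P,\mathbb E$ for the joint law of the parameters, the data and the $U_n$. Integration in $\tau$ alone gives, for any fixed $\sigma$,

$$\mathbb E\,\#\{z:|\Gamma_m(z)-\theta_j|\le t\}\le tS_m/a.\tag{4.8}$$

**Step 2: good states.** Fix a small $\kappa\in(0,1)$. For large $k$, let $n_k$ be the first time at which $\kappa\delta_n\le\epsilon_k/4$. By (4.3) and the choice of $b$,

$$n_{k+1}>2n_k,\qquad 4\kappa\delta_m\le\epsilon_k\le C\kappa\delta_m\quad(n_k\le m<n_{k+1}).\tag{4.9}$$

Fix a large $j_0$. For $j\ge j_0$ and $n_j\le m<n_{j+1}$, call the pair $(m,z)$ *good* if $|\Gamma_m(z)-\theta_j|\le\epsilon_j/2$. All pairs with $m<n_{j_0}$ are declared good. Let $G_k$ be the event that $(m,Z_m)$ is good for all $m\le n_k$, and let $G_\infty=\bigcap_kG_k$. An error of at most $\kappa\delta_m$ makes $(m,Z_m)$ good.

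Suppose the assertion fails for this $\kappa$. Then $\limsup|\hat\theta_n-\theta|/\delta_n<\kappa$ with positive probability under every law of the family. We can therefore choose $j_0$ and $\eta>0$ so that

$$P_{\tau,\sigma}(G_\infty)\ge\eta\quad\text{with prior probability at least }0.9.\tag{4.10}$$

The constants below do not depend on $\kappa,j_0,\eta$ or the estimator.

Let $k_*$ be large and $\ell=\lfloor\sqrt{k_*}\rfloor$. Since the events $G_k$ decrease,

$$\sum_{k_*<k\le2k_*}\mathbb P(G_{k-\ell}\setminus G_k)\le\ell .$$

Choose $k$ in this range with $\mathbb P(G_{k-\ell}\setminus G_k)\le k_*^{-1/2}$. Put $n=n_k$ and $n'=n_{k-\ell}$, so that $n'\le2^{-\ell}n$.

Suppose case 3 holds at time $n$. By (4.10), a good pair exists at that time with prior probability at least $0.9$. Then (4.8) gives $0.9\le\epsilon_kS_n/(2a)\le C\kappa$, which is false for small $\kappa$.

In cases 1 and 2, $\delta_n$ is bounded by a fixed negative power of $n$. Since $\epsilon_k\le C\delta_n$, we get $\ln n\le Ck$. Thus $\ln\ln n\le2\ln k_*$ for large $k_*$.

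**Step 3: two hypotheses.** Let $V$ and $V'$ be the sets of good pairs with $m<n$ and $m<n'$ respectively. Neither depends on $\sigma_k$. By (4.3), $S_m\delta_m\le\sqrt{n/m}\,S_n\delta_n$ for $n_{j_0}\le m\le n$. Hence (4.8) and (4.9) give, for large $k_*$,

$$\mathbb E|V|\le CnS_n\delta_n,\qquad\mathbb E|V'|\le C2^{-\ell/2}nS_n\delta_n .$$

The fixed number of initial pairs is absorbed because $2^{-\ell/2}n\to\infty$ and $S_n\delta_n\ge1$.

By Markov's inequality and (4.10), we can fix all parameters except $\sigma_k$ so that $|V|$ and $|V'|$ are at most ten times these bounds, and the two remaining laws satisfy

$$\max_\pm P_\pm(G_{k-\ell})\ge\eta,\qquad\sum_\pm P_\pm(G_{k-\ell}\setminus G_k)\le20k_*^{-1/2}.\tag{4.11}$$

Indeed, each of the four requirements fails with prior probability at most $0.1$. From (4.1), (4.7) and (4.9) we obtain

$$\begin{aligned}&\text{case 1:}&&\pi\varepsilon^2n\le C\kappa^2\ln k_*,&&\pi\varepsilon^2n'\le C2^{-\ell}\ln k_*;\\&\text{case 2:}&&\pi\varepsilon^3|V|\le C\kappa^3(\ln k_*)^2,&&\pi\varepsilon^3|V'|\le C2^{-\ell/2}(\ln k_*)^2.\end{aligned}\tag{4.12}$$

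**Step 4: a common starting state.** Let $\mu_\pm(z)=P_\pm(G_{k-\ell},Z_{n'}=z)$. Apply Lemma 6.3(a) to the run stopped on leaving $V'$, with $I=\emptyset$ in case 1 and $I=V'$ in case 2. By (4.12), the supremum of $|\mu_+(F)-\mu_-(F)|$ over sets of states $F$ tends to zero as $k_*\to\infty$. So $\min(\mu_+,\mu_-)$ has mass at least $\eta/2$ for large $k_*$.

Let $e_\pm(z)$ be the probability under $P_\pm$ that the run started at $(n',z)$ meets, by time $n$, a pair that is not good. The Markov property and (4.11) give a state $z$ with

$$e_+(z)+e_-(z)\le40\eta^{-1}k_*^{-1/2}\le k_*^{-1/3}.$$

Start at $(n',z)$ and stop on leaving $V$. Let $\mathcal E$ be the event that the run reaches time $n$ with $\hat\theta_n>\theta_{k-1}$. A run meeting only good pairs lies in $\mathcal E$ under $P_+$ and in $\mathcal E^c$ under $P_-$. Therefore

$$P_-(\mathcal E)+P_+(\mathcal E^c)\le k_*^{-1/3}.$$

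Lemma 6.3(b) now gives both $\pi\varepsilon^2n\ge(\ln k_*)/C$ and $\pi\varepsilon^3|V|\ge(\ln k_*)^2/C$. For small $\kappa$, this contradicts (4.12). ∎

### 4.4. Proof of Theorem 2.3

An averaged risk allows the estimator to forget some digits briefly and then recompute them. We compute the least significant digit first, as in the phase estimation method of Kitaev (1995).

**Lemma 4.2.** *In the density model, let $J\ge1$ and $\rho_J\le4\Lambda$. There is a routine starting from one state, with at most $C_4/\Delta$ states and duration at most $C_4\Delta^{-2-\nu}$, that returns $y\in\Delta\mathbb Z/\rho_J\mathbb Z$. The distance $e$ between $y$ and $\theta$ modulo $\rho_J$ satisfies $Ee^p\le3\Delta^p$.*

*Proof.* For $1\le j\le J$, put

$$B_j=\lceil C_3j/(h^d\rho_j^2)\rceil,\qquad M_j=B_jh^d\rho_j,\qquad Q_j=\lceil M_j\rceil .$$

For $C_3$ large, $48\le M_j\le Q_j\le Cj/\rho_j$. Let $D_j$ be a block sum of length $B_j$ for $W=(Q_j/M_j)K((X-x)/h)$, and set $\xi_j=\rho_jD_j/Q_j$. A counter with $Q_j$ states determines $\xi_j$ modulo $\rho_j$.

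By (4.4) and (4.5), $|E\xi_j-\theta|\le\rho_j/24$. The summands of $D_j$ are uniformly bounded, with total variance at most $CM_j/\rho_j$. Bernstein's inequality gives, for $C_3$ large,

$$P(|\xi_j-\theta|\ge\rho_j/12)\le2\exp(-M_j\rho_j/C)\le2\cdot2^{-(p+1)j}.\tag{4.13}$$

Start with $y_0=0$ modulo $\Delta$. Of the two lifts of $y_{j-1}$ modulo $\rho_j$, let $y_j$ be one nearest to $\xi_j$. Let $e_j$ be its distance to $\theta$ modulo $\rho_j$. The two lifts are antipodal, so

$$e_j\le\rho_j/4+|\xi_j-\theta|,\qquad\text{and}\qquad e_j=e_{j-1}\ \text{ if }\ e_{j-1}+|\xi_j-\theta|<\rho_j/4 .$$

Let $i$ be the last stage at which the event in (4.13) occurs, with $i=0$ if there is none. If $i<J$, then $e_{i+1}<\rho_{i+1}/3$, and induction gives $e_J=e_{i+1}$. If $i=J$, then $e_J\le\rho_J/2$. Thus $e_J\le\rho_i$ always, and (4.13) gives $Ee_J^p\le3\Delta^p$.

At stage $j$, split the $2^{j-1}$ values of $y_{j-1}$ into $j$ batches of at most $2^j/j$ values, and give each batch its own block. This uses at most

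$$2^{j-1}+2^j+(2^j/j)Q_j\le C/\Delta$$

states. The total duration is $\sum_jjB_j\le C\Delta^{-2-\nu}$. ∎

**Proof of (c).** Let $\delta=\max\{n^{-1/(2+\nu)},1/S\}$. Let $\Delta$ be the power of two in $[A\delta,2A\delta)$, with $A$ large. If $\Delta>\Lambda/2$, use the estimator $0$. Otherwise apply Lemma 4.2 with modulus $4\Lambda$, and output the representative of $y$ in $(-2\Lambda,2\Lambda]$. Its error is at most $3e$.

**Proof of (a).** In the epoch $(N,2N]$ with $N=2^k$ large, put $S=S_N$, $\delta=\delta_{N,p}$ and $T=N\delta^{2+\nu}$. Let $\Delta=\Delta_k$ be the power of two in $[A\delta,2A\delta)$. Let $R=2^J\ge1$ be the least power of two with $RTS\delta^2\ge1$.

By (4.2), $R\le2T^{1/p}$. If $R>1$, then also $R\le2/(T\delta)$, so $R\le2\delta^{-1/(p+1)}$. Hence $R\Delta\to0$.

First perform a sweep down to level $J$, with $\lambda=1$ and $\alpha=\lceil p\rceil+1$. Define the *label* $\bar c$ of the resulting estimate by rounding it down to a multiple of $R\Delta$. Then treat the labels in groups of $\lfloor S\Delta/(2C_4)\rfloor$. When its group's turn comes, the estimator does the following.

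1. It forgets $c$, and keeps and outputs $\bar c$.
2. It runs Lemma 4.2 with modulus $8R\Delta$.
3. It takes a representative of $y$ nearest to $\bar c$, projects it onto $[-\Lambda,\Lambda]$, and marks this estimate as finished.

For $A$ large, this uses at most $2|\mathbb G|+S/2\le S$ states. There are at most $3\Lambda/(R\Delta)$ labels. With (4.6), the total duration is therefore at most

$$C\Delta^{-2-\nu}\Big(1+\frac1{RS\Delta^2}\Big)\le CA^{-2}\frac NT(1+T)\le N .$$

Suppose the sweep first fails at level $i$. By (S2), all later errors in the epoch are at most $8\rho_i+5R\Delta\le13\rho_i$. At any time, their contribution to the $p$-th moment is at most $\sum_ie^{-\alpha i}(13\rho_i)^p\le C\Delta^p$.

Suppose instead that the sweep succeeds. Until the group's turn, the error is at most its initial value. During the turn, which lasts at most $CN/T$, it is at most $3R\Delta$. Afterwards it is at most $e$ if $e<R\Delta$, and at most $7R\Delta\le7e$ otherwise.

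It follows that every epoch ends with $p$-th moment at most $C\Delta_k^p$, whatever its initial state. The average $p$-th moment over a late epoch $k$ is then at most

$$C\big(\Delta_{k-1}^p+\Delta_k^p+R^p\Delta_k^p/T\big)\le C\delta_{N,p}^p .$$

Each interval $(n,2n]$ meets at most two epochs, so (a) follows from (4.3).

**Proof of (b).** Write $\delta_n$ for $\delta_{n,p}$, and suppose that $R_{n,p}\le\kappa\delta_n$ for all $n\ge n_0$, where $\kappa<1$. Let $n$ be a large power of two. We use the family of Section 4.3.

In case 3, take $\sigma=0$ and $t=a/(2S_{2n})$. By (4.8), at each time in $(n,2n]$ the error exceeds $t$ with prior probability at least $1/2$. Thus $R_{n,p}\ge2^{-1/p}t\ge\delta_n/C$, a contradiction for small $\kappa$.

In the other cases, let $k$ be the largest index with $\epsilon_k\ge4^{1/p}\kappa\delta_n$. Set $\sigma_k=\pm1$ and all other $\sigma_j=0$, and call the two targets $\theta_\pm$. By (4.7), $\varepsilon\le C\kappa\delta_n$ and $\pi\le C\delta_n^\nu$.

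For every $\tau$, there is a time $m_*\in(n,2n]$ at which the two $p$-th moments sum to at most $2(\kappa\delta_n)^p$. By Markov's inequality, the event $\mathcal E=\{\hat\theta_{m_*}>(\theta_++\theta_-)/2\}$ satisfies

$$P_+(\mathcal E)-P_-(\mathcal E)\ge1/2 .$$

We apply Lemma 6.3(a), with $V$ the set of all pairs before time $m_*$. In case 1, the choice $I=\emptyset$ gives $1/2\le C\kappa$.

In case 2, put $T=n\delta_n^{2+\nu}$ and $R=T^{1/p}$. Consider the pairs $(m,z)$ such that, for some $j$,

$$2^j<m\le2^{j+1},\qquad n_0\le2^j\le n,\qquad|\Gamma_m(z)-\theta_+|\le R\delta_{2^j}.$$

By (4.8) and (4.3), we can choose $\tau$ so that there are at most $CRnS_n\delta_n$ of them. Let $I$ consist of those that lie in $V$. By Markov's inequality, the expected number of steps outside $I$ under $P_+$ is at most $2n_0+1+2nR^{-p}\le3n/T$ for large $n$. Hence

$$\frac12\le C\kappa\big(T^{1+1/p}S_n\delta_n^2\big)^{1/3}+C\kappa\big(n\delta_n^{2+\nu}/T\big)^{1/2}=2C\kappa .$$

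Both cases are impossible for small $\kappa$. ∎

### 4.5. Proof of Corollary 2.4

The middle term of $\delta_n$ equals $h_n^\beta(nh_n^d/S_n)^{\beta/(4\beta+d)}$. Theorem 2.2 therefore gives (a).

If $S_n=o(n^{2\beta/(2\beta+d)})$, then $n^{\beta/(2\beta+d)}\delta_{n,2}\to\infty$, and Theorem 2.3(b) gives the negative part of (b). Under the $\liminf$ condition, the number $R$ in the proof of Theorem 2.3(a) is bounded. The moment bounds in that proof then hold at every time, which gives the positive part.

In the range of (c), all three inequalities (4.2) hold at $\delta=\delta_n$ with a positive power of $n$ to spare. They therefore still hold at $n^{-\eta}\delta_n$ for small $\eta$. ∎

## 5. Examples

Take $\beta=2$ and $d=1$, the setting of the numerical study in Amiri (2010), and let $S_n=\lceil n^s\rceil$. Apart from iterated logarithms, the error has order $n^{-\omega}$, with $\omega$ given in Table 1.

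| $s$ | Almost sure | Averaged quadratic risk $R_{n,2}$ | Sample size known |
|---|---|---|---|
| general | $\min\{\frac25,\frac{2+2s}9,s\}$ | $\min\{\frac25,\frac{6+4s}{23},s\}$ | $\min\{\frac25,s\}$ |
| 0.25 | 0.250 | 0.250 | 0.250 |
| 0.30 | 0.289 | 0.300 | 0.300 |
| 0.40 | 0.311 | 0.330 | 0.400 |
| 0.60 | 0.356 | 0.365 | 0.400 |
| 0.80 | 0.400 | 0.400 | 0.400 |

Table 1: Exponents given by Theorems 2.2 and 2.3.

Fewer than $n^{2/5}$ values suffice to write $f(x)$ with accuracy $(\ln\ln n/n)^{2/5}$. To maintain that accuracy almost surely, a recursive estimator needs of the order of $n^{4/5}(\ln\ln n)^{1/5}$ values.

## 6. Appendix

A *program* is a finite totally ordered set of nodes, divided into inner and terminal nodes. Each inner node $v$ has two later children $v^0,v^1$, possibly equal.

Fix $0<\varepsilon\le1/2$ and a set $I$ of inner nodes. Under $\mathsf P^I$, a walk at $v$ goes to $v^1$ with probability $(1+\varepsilon)/2$ if $v\in I$, and with probability $(1-\varepsilon)/2$ if $v\notin I$. Otherwise it goes to $v^0$. We write $\mathsf P^-$ when $I$ is empty and $\mathsf P^+$ when $I$ contains all inner nodes. A subscript indicates the starting node, and $v_\infty$ is the terminal node reached.

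The proof of the next lemma adapts the comparison between spread and second moment that Paterson et al. (2009) used for the overhang problem.

**Lemma 6.1.** *Let $F$ take values in $[0,1]$ on the terminal nodes, and extend it by $F(v)=\mathsf E_v^-F(v_\infty)$. For every node $u$ and every $I$,*

$$\big|\mathsf E_u^IF(v_\infty)-F(u)\big|^3\le700\,\varepsilon^3\sum_{v\in I}F(v)^{1/2}.$$

*Proof.* Let $p_v$ be the probability of visiting $v$ under $\mathsf P_u^I$. Put

$$t_v=|F(v^1)-F(v^0)|,\qquad D=\varepsilon\sum_{v\in I}p_vt_v .$$

The drift of $F$ has absolute value $\varepsilon t_v$ on $I$ and is zero elsewhere. So the difference to be bounded is at most $\min(1,D)$. Nodes with $F(v)=0$ have $t_v=0$ and are omitted below.

Process the inner nodes in order, letting a walk move only when its current node is processed. Take two independent walks, and follow the expected distance between their values of $F$. By Jensen's inequality, it does not decrease at a node outside $I$.

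At $v\in I$, exactly one walk is present with probability at most $2p_v$, and the expected distance then decreases by at most $\varepsilon t_v$. Both are present with probability $p_v^2$, and it then increases by $(1-\varepsilon^2)t_v/2\ge3t_v/8$. Since the distance is at most one,

$$\tfrac38\sum_{v\in I}p_v^2t_v\le1+2D .$$

Next follow the expectation of $F^{3/2}$ for one walk. It does not decrease outside $I$. Both children of $v$ have $F\le4F(v)$, and on $(0,4F(v)]$ the second derivative of $y^{3/2}$ is at least $\frac38F(v)^{-1/2}$. The variance of the step is at least $3t_v^2/16$. Taylor's formula gives

$$\tfrac9{256}\sum_{v\in I}p_vt_v^2F(v)^{-1/2}\le1+\tfrac32D .$$

By Hölder's inequality,

$$(D/\varepsilon)^3\le\Big(\sum_Ip_v^2t_v\Big)\Big(\sum_Ip_vt_v^2F(v)^{-1/2}\Big)\Big(\sum_IF(v)^{1/2}\Big)\le76(1+2D)^2\sum_IF(v)^{1/2}.$$

The result follows from $D^3/(1+2D)^2\ge\min(1,D)^3/9$. ∎

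The next bound combines the cubic dependence on the bias, familiar from Braverman et al. (2021), with a product of two logarithms of the kind found by Moore and Shannon (1956) for relay circuits.

**Lemma 6.2.** *Let $\mathcal E$ be a set of terminal nodes and $\ell\ge1$ an integer. If $\mathsf P^-(\mathcal E)$ and $\mathsf P^+(\mathcal E^c)$ are both at most $4^{-\ell-1}$ from some starting node, the program has at least $\ell^2/(2\cdot10^5\varepsilon^3)$ inner nodes.*

*Proof.* Put $e_-(v)=\mathsf P_v^-(\mathcal E)$ and $e_+(v)=\mathsf P_v^+(\mathcal E^c)$. For $1\le i,j\le\ell$, let

$$H_{ij}=4^ie_-+4^je_+ .$$

This function is at most $1/2$ at the starting node and at least $4$ at terminal nodes. Let $u$ be the last node where it is at most $1/2$. Its children have values above $1/2$. All transition probabilities are at least $1/4$, so $H_{ij}(u)>1/4$.

Keep the nodes from $u$ on, and declare terminal those with $H_{ij}\ge1$. The remaining set $V_{ij}$ of inner nodes satisfies $1/4<H_{ij}<1$. On the new terminal nodes, put

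$$F_-=\min(1,4^ie_-),\qquad F_+=\min(1,4^je_+),$$

so that $F_-+F_+\ge1$ there. Extend $F_\pm$ by expectation under $\mathsf P^\pm$. Optional stopping gives $F_-\le4^ie_-$ and $F_+\le4^je_+$. In particular, $F_-(u)+F_+(u)\le1/2$.

Let $I=\{v\in V_{ij}:4^ie_-(v)\le4^je_+(v)\}$. Under $\mathsf P_u^I$, one of $F_-,F_+$ gains at least $1/4$ in expectation. Apply Lemma 6.1 to $F_-$ and $I$. Apply it also, with the children exchanged, to $F_+$ and $V_{ij}\setminus I$. We obtain

$$4^{-3}\le700\,\varepsilon^3\sum_{v\in V_{ij}}\min\{4^ie_-(v),4^je_+(v)\}^{1/2}.$$

Now sum over $(i,j)$. A node with $e_-(v)e_+(v)=0$ contributes nothing. For any other node, put $y=(e_-(v)/e_+(v))^{1/2}$. For each value of $m=i-j$, at most one pair $(i,j)$ has $1/4<H_{ij}(v)<1$. Both entries of the minimum are then below one, so the term is at most $\min\{2^my,(2^my)^{-1}\}$. These bounds sum over $m\in\mathbb Z$ to at most $4$.

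Hence $\ell^2$ is at most $64\cdot700\cdot4\,\varepsilon^3$ times the number of inner nodes. ∎

**Lemma 6.3.** *Suppose that two laws of one observation can be written as*

$$P_\pm=(1-\pi)Q+\pi\Big(\frac{1\pm\varepsilon}2Q_1+\frac{1\mp\varepsilon}2Q_0\Big),\qquad0<\varepsilon\le\tfrac12,\tag{6.1}$$

*with probability measures $Q,Q_0,Q_1$ and $0<\pi\le1$. Consider a recursive estimator and a deterministic set $V$ of pairs $(m,z)$ with $m<n$. Start $(m,Z_m)$ at a fixed pair and stop it on leaving $V$. Let $\mathcal E$ be an event determined by the final pair.*

*(a) For $I\subset V$, let $N_I$ be the number of steps made from pairs outside $I$. Then*

$$|P_+(\mathcal E)-P_-(\mathcal E)|\le9\varepsilon(\pi|I|)^{1/3}+2\varepsilon(\pi E_+N_I)^{1/2}.$$

*(b) If $P_-(\mathcal E)+P_+(\mathcal E^c)\le e^{-\lambda}$ with $\lambda\ge10$, then, for an absolute constant $C$,*

$$\pi\varepsilon^2n\ge\lambda/C\qquad\text{and}\qquad\pi\varepsilon^3|V|\ge\lambda^2/C .$$

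*Proof.* Generate observation $m$ from a Bernoulli$(\pi)$ variable $\chi_m$, three variables with laws $Q,Q_0,Q_1$, and a coin of parameter $(1\pm\varepsilon)/2$, all independent. Condition on everything except the coins, including the $U_m$. The conditioning variables have the same law under both hypotheses.

The recursion becomes a program on the pairs $(m,z)$, ordered by time. Pairs of $V$ with $\chi_{m+1}=0$ have a deterministic successor and are bypassed. So each pair of $V$ remains an inner node with probability $\pi$. The Kullback divergence between the two coins is

$$\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2.$$

(a) Let $I'$ be the part of $I$ that remains. Lemma 6.1 gives

$$|\mathsf P^{I'}(\mathcal E)-\mathsf P^-(\mathcal E)|\le9\varepsilon|I'|^{1/3}.$$

Let $N'$ be the number of coins used outside $I'$. The chain rule and Pinsker's inequality give

$$|\mathsf P^+(\mathcal E)-\mathsf P^{I'}(\mathcal E)|\le2\varepsilon(\mathsf E^+N')^{1/2}.$$

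Now average over the conditioning and use Jensen's inequality. We have $E|I'|=\pi|I|$. Also $E_+N'=\pi E_+N_I$, because $\chi_{m+1}$ is independent of the run up to time $m$.

(b) The Bretagnolle–Huber inequality states that the two errors of a test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Here $\mathrm{KL}\le4n\pi\varepsilon^2$, which gives the first bound.

For the second, Markov's inequality provides a value of the conditioning for which the errors sum to at most $3e^{-\lambda}$ and there are at most $3\pi|V|$ inner nodes. Apply Lemma 6.2 with $\ell=\lfloor\lambda/2\rfloor$. ∎
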